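\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\def\t{\mathrm{T}}
\def\tr{\mathrm{Tr}}
\def\real{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}\def\cT{\mathcal{T}}\def\cX{\mathcal{X}}\def\cZ{\mathcal{Z}}
\def\bxi{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Steady Turnover Closes the Computational Gap in Dynamic Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal component that involves $s$ out of $p$ variables can be estimated from about $s\log(p/s)$ observations, but efficient algorithms are believed to need about $s^2$. Methods that estimate a time-varying component from a local time window inherit this gap. We show that the dynamics themselves can remove it. In a spiked covariance model for repeated measurements, suppose that variables enter and leave the principal subspace at a steady rate, with random loading curves of unknown distribution, and that the support is approximately known at one baseline time. We find the exact asymptotic risk of the best estimator at every time point, for almost every sampling rate, and attain it in polynomial time. This holds long after the baseline support has been replaced, and it is minimax over the dependence within subjects. For one component of strength $\lambda$ with loading curves of equal energy, the statistical and computational thresholds both equal $2s\log(p/s)/\{\lambda-\log(1+\lambda)\}$ observations per unit time. Over a long study, the baseline support can be learned from a vanishing fraction of the data. For arbitrary turnover and sufficiently sparse components, the same estimator is optimal among polynomial-time methods, provided that static sparse PCA is hard.
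\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) summarizes many variables by a few linear combinations. When subjects are followed over time, both the weights and the variables that carry them may change. Dynamic PCA (DPCA) therefore targets the leading eigenspace of the covariance matrix at each time point \citep{berrendero}. \citet{huyao} brought DPCA to high dimensions. They smooth the covariance matrix locally and solve a penalized eigenvalue problem on the Stiefel manifold, and they obtain convergence rates under common and irregular designs. Two basic questions remain: how many observations are needed to follow a moving sparse subspace, and can a feasible algorithm work with that many?

In the static problem the second answer is believed to be negative. For a fixed signal strength, order $s\log(p/s)$ observations are necessary and sufficient \citep{vulei,caimawu}. When $s\ll p^{1/2}$, the known polynomial-time methods need order $s^2$, up to logarithms \citep{johnstonelu,ma}, and there is substantial evidence that this cannot be improved \citep{berthet,brennan,ding}. The same scaling appears in DPCA. The bound of \citet{huyao} gives consistency when both the number of subjects and the number of observations in a smoothing window are much larger than $s^2\log p$. Since a moving subspace looks like a sequence of static ones, it is natural to expect that this price must be paid again each time the support is renewed.

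We show that it need be paid only once, as long as the variables are not all replaced together. The variables already identified give estimates of the scores. These scores identify the variables that have just entered, which in turn carry the scores further forward. Our main finding is that this simple procedure loses nothing, not even a constant. First, we bound its error by the least fixed point of an explicit monotone recursion (Theorem \ref{thm:upper}). Second, under steady turnover, we prove that no estimator does better, whatever its running time (Theorem \ref{thm:lower}). This gives the exact optimal risk for any fixed rank and any distribution of the loading curves, over short or long horizons, with no complexity assumption. Third, assuming that static sparse PCA is hard, the same fixed point limits polynomial-time estimators under arbitrary turnover, and efficient methods that use only a bounded time window recover nothing (Theorem \ref{thm:comp}). Our model is more specific than that of \citet{huyao}: it has finite rank, Gaussian white measurement error and random loadings.

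The mechanism is an instance of threshold saturation, which was discovered for spatially coupled codes \citep{kudekar,yedla} and later used in compressed sensing and sparse superposition codes \citep{donoho,rush}. The closest work is \citet{barbier18}. They construct a seeded chain of rank-one Wigner matrices on which message passing reaches the information-theoretic threshold. Their prior is known, discrete and of linear sparsity, and both the chain length and the coupling width tend to infinity. In our problem the coupling is supplied by time. The sparsity is sublinear, so the gap being closed is a factor of nearly $s$. The prior is unknown, and optimality is exact on every finite horizon, including its end points.

Sharp static thresholds under sublinear sparsity were studied by \citet{barbier19}, \citet{barbier20} and \citet{nilesweed}, but no efficient algorithm is known to attain them. Slow change has long been exploited in tracking \citep{vaswani,narayanamurthy}, for different observation models. Our estimator is related to iterative thresholding \citep{ma} and to successive decoding \citep{joseph}. The statistical lower bound uses the planting argument of \citet{achlioptas}, in the manner of \citet{mossel} and \citet{lee} for planted subgraphs.

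Section \ref{sec:dpca} describes the model and the estimator. Section \ref{sec:thm} states the results, and Section \ref{sec:conc} discusses their scope. All proofs are in the Appendix.

\section{Dynamic principal component analysis with a changing support}\label{sec:dpca}

\subsection{Dynamic principal component analysis}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The block of a matrix $A$ with rows in $S$ and columns in $S'$ is $A_{SS'}$. Limits are taken as $p\to\infty$, and $C$ denotes a constant whose value may change.

Let $\cT=[0,T]$, where the integer $T$ may grow with $p$. Subject $i=1,\dots,n$ is seen at distinct times $t_{il}\in\cT$, $l=1,\dots,m_i$, which we treat as fixed. The observations are
\begin{equation}\label{eq:model}
\mathbf y_{il}=V(t_{il})\,\bxi_i(t_{il})+\boldsymbol\epsilon_{il}\in\real^p .
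\end{equation}
Here $V(t)$ is a $p\times d$ loading matrix with $d$ fixed, the scores $\bxi_i(t)$ have mean zero and covariance $I_d$, and the errors are independent $N(0,I_p)$. Loadings, scores and errors are mutually independent. The number of observations per unit time is $N=\sum_i m_i/T$.

The target is the matrix $U(t)$ of the $d$ leading eigenvectors of $\Sigma(t)=V(t)V(t)^{\t}$. Its support $J(t)$ is the set of nonzero rows of $V(t)$. For $\tilde U\in\real^{p\times d}$ with orthonormal columns, the loss is the squared subspace distance used by \citet{huyao},
\[
\Delta(\tilde U,U)=\tfrac12\|\tilde U\tilde U^{\t}-UU^{\t}\|_F^2=d-\|\tilde U^{\t}U\|_F^2 .
\]

\subsection{Sparsity and turnover}

Fix $M>0$. Let $\cG$ be the set of $M$-Lipschitz functions $g:\real\to\real^d$ that vanish outside $(0,1)$. It is compact in the uniform norm. An \emph{episode} is a pair $x=(g,b)\in\cX=\cG\times[-1,T)$, with shape $g$ and onset $b$, and its loading curve is $f_x(t)=g(t-b)$. The unit of time is thus a bound on the length of an episode.

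Let $\mu$ be a Borel measure on $\cX$ with $\mu\{r\le b<r+1\}\le1$ for every integer $r$. Independently for each $j$, variable $j$ has an episode $x_j\in\cA$ with probability $s\mu(\cA)/p$, for Borel sets $\cA\subset\cX$. With the remaining probability it has none. The $j$th row of $V(t)$ is $s^{-1/2}f_{x_j}(t)^{\t}$ in the first case and zero in the second. Then $V(t)$ has $O_p(s)$ nonzero rows and bounded singular values. We write $V_S$ for $V$ with the rows outside $S$ deleted or set to zero, as the context requires.

We say that the turnover is \emph{steady} if onsets occur at a constant rate, that is,
\begin{equation}\label{eq:steady}
\mu(dg,db)=\nu(dg)\,db,
\end{equation}
where $\nu$ is a fixed probability measure on $\cG$ and $\int\!\int_0^1 g(u)g(u)^{\t}du\,\nu(dg)$ is positive definite. The loading process is then stationary.

\begin{remark}
The sets $J(t)$ and $J(t')$ are disjoint when $|t-t'|\ge1$. In particular $U(0)$ is orthogonal to $U(t)$ for $t\ge1$, so it is not a warm start there. Loadings pass continuously through zero, and no minimum signal condition is imposed.
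\end{remark}

\subsection{Estimation by score propagation}\label{subsec:alg}

Put $\ell=\log(p/s)$ and $h=1/\lceil\ell^{1/16}\rceil$. Divide $\cT$ into bins of length $h$. Let $Y_k$ be the $n_k\times p$ matrix of the observations in bin $k$, let $Y_{k,S}$ consist of its columns in $S$, and let $\hat\Sigma_k=Y_k^{\t}Y_k/n_k$. For $r=0,\dots,T-1$, let $\cK_r$ be the set of bins in $[r,r+2]\cap\cT$.

The procedure maintains lists of variables $L_{-1},L_0,\dots,L_{T-1}$. The list $L_{-1}$ is an estimate of the baseline support $J(0)$, and the others start empty. The working set for the bins in $[u,u+1)$ is $S_u=\bigcup_{|r-u|\le2}L_r$.

\begin{enumerate}
\item \emph{Scores.} In bin $k$ with working set $S$, compute the $d$ leading eigenpairs of $(\hat\Sigma_k)_{SS}$ and keep those with eigenvalue above $1+h$. Collect the eigenvectors in $W_k$ and the eigenvalues in the diagonal matrix $D_k$. The estimated scores are the orthonormal columns of
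\[Q_k=n_k^{-1/2}Y_{k,S}W_kD_k^{-1/2},\]
with $Q_k=0$ if no eigenpair is kept.
\item \emph{Screening.} A variable $j\notin S_r\cup S_{r+1}$ is a \emph{candidate} at $r$. It \emph{passes} if
\[
\chi_{jr}=\sum_{k\in\cK_r}\|Q_k^{\t}Y_{k,j}\|^2>2(1+h)\ell .
\]
\item \emph{Update.} If at least $hs$ candidates pass at some $r$, take the smallest such $r$, add these candidates to $L_r$, and return to Step 1. Otherwise stop.
\end{enumerate}

For $t$ in bin $k$, the estimator $\hat U(t)$ consists of the $d$ leading eigenvectors of $(\hat\Sigma_k)_{SS}$ for the final working set, padded with zeros. It is arbitrary if $|S|<d$. The lists only grow, so there are at most $Tp$ updates and the running time is polynomial. The procedure uses neither $\mu$ nor $M$, nor the law of the scores.

\section{Theoretical results}\label{sec:thm}

We work at the sample size where estimation first becomes possible.

\begin{assumption}\label{a:scale}
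$s/p\to0$, $s/\log p\to\infty$, $T+1\le p/(2s)$, and $N/(s\ell)\to\alpha\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:design}
$\max_k|n_k/(Nh)-1|\to0$. If $m_{ik}$ is the number of visits of subject $i$ in bin $k$, then $\log(T/h)\max_{i,k}m_{ik}/n_k\to0$.
\end{assumption}

\begin{assumption}\label{a:score}
The score processes of different subjects are independent. The sub-Gaussian norms of the $\bxi_i(t)$ are bounded by a fixed constant, which is large enough to admit $N(0,I_d)$.
\end{assumption}

\begin{assumption}\label{a:base}
The list $L_{-1}$ is a function of $V(0)$ and of independent randomness, and $|L_{-1}\triangle J(0)|=o_p(s)$. For $\mu$-almost every $x$ with $b<0$, either $f_x(0)\ne0$ or $f_x$ vanishes on $\cT$.
\end{assumption}

Assumption \ref{a:design} covers both standard designs with $m_i=m$ and $n/\log(T/h)\to\infty$. It holds for the common equispaced design if $mh/T\to\infty$. It holds with probability tending to one for the irregular design with independent uniform times if $s\ge\log^2p$. Assumption \ref{a:score} allows any dependence within a subject. Under \eqref{eq:steady}, the last part of Assumption \ref{a:base} holds if each shape is nonzero almost everywhere on an interval starting at $0$ and vanishes afterwards. Corollary \ref{cor:base} shows how to obtain $L_{-1}$ from data.

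The limits are described by a deterministic problem. For a $d\times d$ matrix $H\succeq0$, let
\[
\psi(H)=\tr(H)-\log\det(I+H),\qquad \psi'(H)=I-(I+H)^{-1}.
\]
For a Borel set $\cA\subset\cX$ and $a>0$, define
\[
\Lambda_{\cA}(t)=\int_{\cA}f_x(t)f_x(t)^{\t}\mu(dx),\quad
\Psi(\cA)=\frac12\int_0^T\psi\{\Lambda_{\cA}(t)\}dt,\quad
\Phi_a(\cA)=a\Psi(\cA)-\mu(\cA).
\]
In units of $s\ell$, the potential $\Phi_\alpha(\cA)$ is the information carried by the variables with episodes in $\cA$, minus the cost of naming them. For a positive semidefinite matrix function $H(\cdot)$, the information in one further episode is
\[
\cI(x;H)=\frac12\int_0^Tf_x(t)^{\t}\psi'\{H(t)\}f_x(t)\,dt .
\]
Let $\cA_0=\{b<0\}$. Call $\cA$ \emph{$a$-closed} if $\cA\supset\cA_0$ and $a\,\cI(x;\Lambda_{\cA})\le1$ for all $x\notin\cA$. There is a smallest $a$-closed set $\cC_a$, namely the increasing limit of
\begin{equation}\label{eq:rec}
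\cA_{k+1}=\cA_0\cup\{x:a\,\cI(x;\Lambda_{\cA_k})>1\};
\end{equation}
see Lemma \ref{lem:basic}. Write $\Lambda=\Lambda_{\cX}$ and $\cT_0=\{t:\Lambda(t)\succeq c_0I\}$, where $c_0>0$ is a fixed lower bound on the eigengap. Under steady turnover $\Lambda$ is constant and we take $\cT_0=\cT$. For $t\in\cT_0$ put
\[
R_a(t)=d-\tr\{\Lambda(t)^{-1}\Lambda_{\cC_a}(t)\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:scale}--\ref{a:base}, for every $a<\alpha$ and $\varepsilon>0$, with probability tending to one,
\[
\Delta\{\hat U(t),U(t)\}\le R_a(t)+\varepsilon\qquad\text{for all }t\in\cT_0 .
\]
\end{theorem}

\subsection{Optimal risk under steady turnover}

The recursion \eqref{eq:rec} is a local ascent of $\Phi_a$. It adds only those episodes that pay for themselves individually, whereas an exhaustive search can also find groups that pay for themselves jointly. This difference is the source of the computational gap. The next lemma shows that it disappears under steady turnover. Its proof translates the fixed point in time, as do the shift arguments for coupled recursions \citep{yedla}. Here the translates sweep out all remaining episodes, and the comparison has no error term.

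\begin{lemma}\label{lem:slide}
Under \eqref{eq:steady}, for every $T$ and $a>0$, the set $\cC_a$ has the form $\{(g,b):b<\beta(g)\}$, and it maximizes $\Phi_a$ over all Borel sets containing $\cA_0$.
\end{lemma}

We call the scores \emph{white} if the $\bxi_i(t_{il})$ are independent $N(0,I_d)$ over all visits. Any Gaussian score process whose correlation vanishes between visits is white in this sense.

\begin{theorem}\label{thm:lower}
Suppose that \eqref{eq:steady} and Assumptions \ref{a:scale}--\ref{a:base} hold and that the scores are white. For every $a>\alpha$,
\[
\liminf_{p\to\infty}\ \inf_{t\in\cT}\Big[\inf_{\tilde U}E\,\Delta\{\tilde U,U(t)\}-R_a(t)\Big]\ge0 .
\]
The inner infimum is over all estimators, which may use $\nu$ and $V(0)$ as well as the data.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} match. Let $\hat R(t)$ be the supremum of $E\Delta\{\hat U(t),U(t)\}$ over the score laws in Assumption \ref{a:score}. Let $R^*(t)$ be the infimum of the same quantity over all estimators. For a Borel set of shapes $G\subset\cG$, define
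\[
\bar\Lambda_G=\int_G\int_0^1g(u)g(u)^{\t}du\,\nu(dg),\qquad
\phi_a(G)=\frac a2\psi(\bar\Lambda_G)-\nu(G).
\]

\begin{corollary}\label{cor:exact}
Suppose that \eqref{eq:steady} and Assumptions \ref{a:scale}--\ref{a:base} hold.

(1) Let $T$ be fixed. For all but countably many $\alpha$, both $\hat R(t)$ and $R^*(t)$ converge to $R_\alpha(t)$, uniformly in $t$.

(2) Let $\min(t,T-t)\to\infty$. For all but countably many $\alpha$, the function $\phi_\alpha$ has a maximizer $G_\alpha$ that is unique up to null sets. Whenever it does,
\[
\lim\hat R(t)=\lim R^*(t)=d-\tr(\Lambda^{-1}\bar\Lambda_{G_\alpha}).
\]

(3) In (2), let $d=1$ and $\int_0^1g^2=\lambda$ for $\nu$-almost every $g$. The common limit is $1$ if $\alpha<\alpha_c$ and $0$ if $\alpha>\alpha_c$, where
\[
\alpha_c=\frac{2}{\lambda-\log(1+\lambda)} .
\]
\end{corollary}

In case (3), no estimator is correlated with the eigenvector below the threshold, and a polynomial-time estimator is consistent above it. As $\lambda\to0$ we have $\alpha_c\sim4/\lambda^2$, which agrees with the static information-theoretic threshold of \citet{barbier19}. The limits depend on $n$ and the $m_i$ only through $N$. For fixed $T$, the number of subjects need only grow faster than $\log\log p$. Hence the term $\log p/n$ in the rates of \citet{huyao} is not a barrier in model \eqref{eq:model}.

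The baseline support need not be supplied from outside.

\begin{corollary}\label{cor:base}
Under \eqref{eq:steady}, suppose that $n_0$ further independent subjects are seen at time $0$, where $n_0/(s^2\log p)\to\infty$. Let $L_{-1}$ consist of the variables whose mean square in this sample exceeds $1+4(\log p/n_0)^{1/2}$. Then $L_{-1}$ meets the requirements of Assumption \ref{a:base}, and Corollary \ref{cor:exact} holds with all estimators given access to this sample. If $s\le p^{1/2-\delta}$ for some $\delta>0$ and $T/s\to\infty$, one can take $n_0=o(NT)$.
\end{corollary}

Such a study has no side information, and $(1+o(1))NT$ observations in all, yet its optimal risk is attained in polynomial time. Running diagonal thresholding afresh in each unit of time would call for about $s$ times as many observations.

\subsection{Polynomial-time risk under arbitrary turnover}

We now drop \eqref{eq:steady}. In this subsection, algorithms may be randomized and nonuniform, and may use real arithmetic and draw Gaussian variables and episodes at unit cost.

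\begin{assumption}\label{a:hard}
Fix any $c_1,c_2,c_3>0$. Let $\eta\in\real^{2s^3}$ have independent entries, equal to $c_1s^{-1/2}$ with probability $c_2s^{-2}$ and to zero otherwise. If a polynomial-time algorithm maps $\lceil c_3s\log s\rceil$ samples from $N(0,I+\eta\eta^{\t})$ to a vector $\mathbf u$ with $\|\mathbf u\|\le1$, then $E(\mathbf u^{\t}\eta)^2\to0$ as $s\to\infty$.
\end{assumption}

This is a recovery form of the static sparse PCA conjecture, at a sample size far below $s^2$. It is unproved. Evidence for closely related formulations is given by \citet{berthet}, \citet{brennan} and \citet{ding}. Only the next theorem uses it.

\begin{theorem}\label{thm:comp}
Suppose that Assumptions \ref{a:scale}--\ref{a:hard} hold and that the scores are white. Let $T$, $\mu$ and $t\in\cT_0$ be fixed, and let $p=s^\kappa$ for a fixed integer $\kappa\ge4$.

(1) For every $a>\alpha$ there is $\kappa_0=\kappa_0(\alpha/a)$ such that, if $\kappa\ge\kappa_0$, every polynomial-time estimator based on the data and $J(0)$ satisfies $\liminf E\Delta\{\tilde U,U(t)\}\ge R_a(t)$.

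(2) Every polynomial-time estimator based on the data alone satisfies $E\Delta\{\tilde U,U(t)\}\to d$.
\end{theorem}

Part (1) shows that the timing of the onsets matters. Keep the shape law $\nu$, but place all onsets at half-integers, so that the variables are replaced together. Then $\cC_a=\cA_0$ for every $a$, and $R_a(t)=d$ for $t>1/2$, however large $\alpha$ is. Part (2) applies to any time window of bounded length in the steady model. Thus a polynomial-time method based on local smoothing alone is asymptotically orthogonal to $U(t)$, even at sample sizes where score propagation is consistent.

\section{Concluding remarks}\label{sec:conc}

A sparse principal subspace whose support turns over steadily can be followed in polynomial time with the smallest possible asymptotic risk, once it has been found at a single time. For the design of longitudinal studies, this suggests one large baseline sample followed by much lighter sampling at a constant rate.

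The results are asymptotic. The bin width was chosen to make the proofs short, and we make no claim about finite samples. The mean and the error variance were taken as known. Optimality is minimax over the score process, and a method that models the correlation between visits may do better for a particular process. Finding the exact risk in that case, and removing the restriction on $\kappa$ in Theorem \ref{thm:comp}(1), remain open.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Auxiliary lemmas}

Give $\cX$ the metric $\|g-g'\|_\infty+|b-b'|$.

\begin{lemma}\label{lem:basic}
(a) If $x$ and $x'$ are within distance $\rho$, and $H(t)\preceq H'(t)+\varepsilon I$ for all $t$, then $\cI(x;H)\le\cI(x';H')+C(\rho+\varepsilon)$.

(b) For disjoint $\cA$ and $\cB$,
\[
\int_{\cB}\cI(x;\Lambda_{\cA})\,d\mu\le\Psi(\cA\cup\cB)-\Psi(\cA)\le\int_{\cB}\cI(x;\Lambda_{\cA\cup\cB})\,d\mu .
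\]

(c) The sets in \eqref{eq:rec} increase to an open set $\cC_a$. It is the smallest $a$-closed set, and it increases with $a$.
\end{lemma}

\begin{proof}
Matrix inversion reverses the semidefinite order, so $\psi'$ preserves it. Also $0\preceq\psi'\preceq I$ and $\psi'(H+\varepsilon I)\preceq\psi'(H)+\varepsilon I$. Since $f_x$ is bounded, Lipschitz and supported on a unit interval, (a) follows. The function $\psi$ is convex with gradient $\psi'$. Applying the two tangent inequalities at each $t$ and integrating gives (b).

For (c), monotonicity and induction show that the $\cA_k$ increase and lie in every $a$-closed set. They are open by (a). If $x$ is outside their union, then $a\cI(x;\Lambda_{\cA_k})\le1$ for all $k$, and this passes to the limit. Finally, an $a$-closed set is $a'$-closed for every $a'<a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slide}]
Write $\cC=\cC_a$. For $u\ge0$ let
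\[
\cC^u=\{(g,b)\in\cX:\ b<u\text{ or }(g,b-u)\in\cC\}.
\]
By \eqref{eq:steady}, $\Lambda_{\cC^u}(t)=\Lambda_{\cC}(t-u)$ for $u\le t\le T$. If $(g,b)\notin\cC^u$, then $b\ge u$ and $x'=(g,b-u)\notin\cC$. Therefore
\[
\cI\{(g,b);\Lambda_{\cC^u}\}=\frac12\int_0^{T-u}f_{x'}(t)^{\t}\psi'\{\Lambda_{\cC}(t)\}f_{x'}(t)\,dt\le\cI(x';\Lambda_{\cC})\le\frac1a .
\]
So $\cC^u$ is $a$-closed, and $\cC\subset\cC^u$ for all $u$ by minimality. As $\cC$ is open, this gives $\cC=\{b<\beta(g)\}$ with $\beta$ measurable and $0\le\beta\le T$. It follows that $\cC^u=\{b<\beta(g)+u\}$.

Let $\cB$ be disjoint from $\cC$. Fix $\varepsilon>0$ and cut $\cB$ into the finitely many layers $\cB_k=\cB\cap(\cC^{(k+1)\varepsilon}\setminus\cC^{k\varepsilon})$, $k\ge0$. Each has measure at most $\varepsilon$. Add them to $\cC$ in order. After adding $\cB_k$, the current set is contained in $\cC^{k\varepsilon}\cup\cB_k$. By Lemma \ref{lem:basic}(a),(b), that step increases $\Psi$ by at most
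\[
\int_{\cB_k}\{\cI(x;\Lambda_{\cC^{k\varepsilon}})+C\varepsilon\}\,d\mu\le(1/a+C\varepsilon)\mu(\cB_k).
\]
Summing over $k$ and letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:calib}
\Psi(\cC\cup\cB)-\Psi(\cC)\le\mu(\cB)/a .
\end{equation}

Now let $\cA\supset\cA_0$. By \eqref{eq:rec} and the lower bound in Lemma \ref{lem:basic}(b), $\Phi_a(\cA\cup\cA_k)$ is nondecreasing in $k$. Hence $\Phi_a(\cA)\le\Phi_a(\cA\cup\cC)$. By \eqref{eq:calib}, the right side is at most $\Phi_a(\cC)$.
\end{proof}

We pass between variables and episodes as follows. Fix $\rho>0$. Partition $\cG\times[0,1)$ into finitely many Borel sets of diameter at most $\rho$, and translate them by integers to obtain a partition of $\cX$ into \emph{cells}. For any deterministic Borel set $\mathcal E$, which may depend on $p$, Bernstein's inequality and $\log T=o(s)$ give
\begin{equation}\label{eq:count}
\max_{\text{cells }\mathcal Q}\big|s^{-1}\#\{j:x_j\in\mathcal Q\cap\mathcal E\}-\mu(\mathcal Q\cap\mathcal E)\big|=o_p(1).
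\end{equation}
The matrix $f_x(t)f_x(t)^{\t}$ varies by at most $C\rho$ on a cell, and boundedly many cells contribute at each $t$. Suppose that a set $B$ of variables and a set $\cB$ of episodes satisfy $s^{-1}\#\{j\in B:x_j\in\mathcal Q\}=\mu(\cB\cap\mathcal Q)+o_p(1)$ uniformly over cells. Then
\begin{equation}\label{eq:gram}
\sup_t\|V_B(t)^{\t}V_B(t)-\Lambda_{\cB}(t)\|\le C\rho+o_p(1).
\end{equation}
In particular $V^{\t}V=\Lambda+o_p(1)$ uniformly in $t$.

For $0\le r<T$, let $J_r=\{j:r-1\le b_j<r+2\}$. Columns outside $J_r$ are pure noise in the bins of $\cK_r$. Let $J_r^+$ be the union of $L_{-1}$ and the sets $J_{r'}$ with $r-2\le r'\le r+3$. With probability tending to one, $|J_r|\le6s$ and $|J_r^+|\le Cs$ for all $r$, and $V(\cdot)$ is then $C$-Lipschitz in Frobenius norm. In the next three lemmas we condition on such loadings and on $L_{-1}$.

Let $V_k$ be the value of $V$ at the left end of bin $k$, and let $Z_k$ be the matrix of errors in that bin. Put
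\[
q=\lceil h^{10}s\rceil,\qquad \bar q=72q/h .
\]
We use repeatedly that $h^{16}\ell\asymp1$, $n_k\asymp hs\ell$ and $\log p=o(s)$.

\begin{lemma}\label{lem:conc}
There is a sequence $\varepsilon_p\to0$ such that, with probability tending to one, the following hold for all $r$.

(a) For all $k\in\cK_r$ and all $F\subset J_r^c$ with $|F|\le\bar q+q$, the set $A=J_r^+\cup F$ satisfies
\[
\|(\hat\Sigma_k-I-V_kV_k^{\t})_{AA}\|\le\varepsilon_p,\qquad \|(\hat\Sigma_k-I)_{FA}\|\le Ch^4 .
\]

(b) For all $F'\subset J_r^c$ with $|F'|=q$,
\[
\Big(\sum_{k\in\cK_r}\sup_Q\|Q^{\t}Z_{k,F'}\|_F^2\Big)^{1/2}\le(1+Ch^2)(2q\ell)^{1/2}.
\]
The supremum is over $n_k\times d$ matrices with $\|Q\|\le1$ whose columns lie in the column space of $Y_{k,J_r^+\setminus F'}$.
\end{lemma}

\begin{proof}
We use two standard facts \citep{davidson}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$. For $u\ge v$, the singular values of a $u\times v$ standard Gaussian matrix lie within $\sqrt v+z$ of $\sqrt u$ with probability at least $1-2e^{-z^2/2}$.

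(a) Let $\Xi_k$ be the $n_k\times d$ matrix of scores. Each entry of $\Xi_k^{\t}\Xi_k/n_k-I$ is a weighted sum over subjects of independent centered variables with bounded sub-exponential norm, with weights $m_{ik}/n_k$. Bernstein's inequality and Assumption \ref{a:design} give $\max_k\|\Xi_k^{\t}\Xi_k/n_k-I\|=o_p(1)$. By the Lipschitz property,
\[
\|Y_k-\Xi_kV_k^{\t}-Z_k\|_F\le Ch\|\Xi_k\|_F .
\]
There are at most $\exp(C\bar q\ell)$ triples $(r,k,F)$. Take $z^2$ to be a large multiple of $\bar q\ell$, so that $\sqrt s+z\le Ch^4\sqrt{n_k}$. A union bound gives
\[
\|Z_{k,A}^{\t}Z_{k,A}/n_k-I\|\le Ch^4,\qquad\|\Xi_k^{\t}Z_{k,A}\|\le Ch^4n_k ,
\]
where for the second bound we project $Z_{k,A}$ on the column space of $\Xi_k$. This proves the first inequality in (a), and hence $\|Y_{k,J_r^+}\|\le C\sqrt{n_k}$.

Next, $Y_{k,F}=Z_{k,F}$ is independent of $Y_{k,A\setminus F}$, whose rank is at most $Cs$. Projecting on the column space of the latter gives
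\[
\|Z_{k,F}^{\t}Y_{k,A\setminus F}\|\le C\sqrt{n_k}(\sqrt s+z)\le Ch^4n_k .
\]
Together with the bound on $Z_{k,A}^{\t}Z_{k,A}$, this proves the second inequality.

(b) Fix $F'$ and condition on all other columns. The left side is a seminorm of $(Z_{k,F'})_{k\in\cK_r}$ that is bounded by the Euclidean norm, so it is $1$-Lipschitz. If $P$ projects on the given column space, then $\|Q^{\t}Z_{k,F'}\|_F^2\le d\|PZ_{k,F'}\|^2$. The mean of the left side is therefore at most $C(s/h)^{1/2}\le Ch^2(q\ell)^{1/2}$. Take
\[
z^2=2q\log(ep/q)+4\log p=2q\ell\{1+O(h^2)\}
\]
and use a union bound over $F'$ and $r$.
\end{proof}

The procedure reuses the data an unbounded number of times. The next lemma shows that wrongly selected variables do not multiply.

\begin{lemma}\label{lem:false}
On the event of Lemma \ref{lem:conc} and for large $p$, $|L_r\setminus J_r|\le12q/h$ for all $r\ge0$ at every stage.
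\end{lemma}

\begin{proof}
Suppose that the bound holds for the current lists. We show that fewer than $q$ candidates outside $J_r$ pass at any $r$. Let $F=(S_r\cup S_{r+1})\setminus J_r^+$. At most six lists contribute, so $|F|\le\bar q$. Let $F'$ be any set of $q$ candidates outside $J_r$. It is disjoint from $S_r\cup S_{r+1}$.

Fix $k\in\cK_r$, with working set $S$. The eigenvalue equation reads $W_k(D_k-I)=(\hat\Sigma_k-I)_{SS}W_k$, and $D_k-I\succeq hI$. By Lemma \ref{lem:conc}(a), the rows of $W_k$ in $F$ form a matrix of norm at most $Ch^3$. Split $Q_k=Q_k'+Q_k''$ into the contributions of the columns in $S\cap J_r^+$ and in $S\cap F$. Then $\|Q_k''\|\le Ch^3$ and $\|Q_k'\|\le1+Ch^3$. The columns of $Q_k'$ lie in the space specified in Lemma \ref{lem:conc}(b). Applying Lemma \ref{lem:conc}(a) to $F\cup F'$ gives
\[
\|(Q_k'')^{\t}Z_{k,F'}\|_F\le Ch^3\sqrt{n_k}\,\|(\hat\Sigma_k)_{FF'}\|\le Ch^7\sqrt{n_k}.
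\]
Since $h^{14}N\le Ch^4q\ell$, the triangle inequality and Lemma \ref{lem:conc}(b) yield
\[
\sum_{j\in F'}\chi_{jr}\le2(1+Ch^2)q\ell<2(1+h)q\ell .
\]
So not all members of $F'$ pass.

Thus each update of $L_r$, up to and including the next one, adds fewer than $q$ variables outside $J_r$. It also adds at least $hs-q\ge hs/2$ new variables of $J_r$. As $|J_r|\le6s$, there are at most $12/h$ such updates. The bound follows by induction over the updates.
\end{proof}

For the final lists, define $\hat\Lambda(t)=V_{S_u}(t)^{\t}V_{S_u}(t)$ for $t\in[u,u+1)$. The point $T$ is assigned to the last bin.

\begin{lemma}\label{lem:miss}
Fix $a'<\alpha$.

(a) Uniformly in $r\ge0$, all but $o_p(s)$ of the variables with $r\le b_j<r+1$ and $a'\cI(x_j;\hat\Lambda)>1$ belong to $S_r\cap S_{r+1}$.

(b) Uniformly in $t\in\cT_0$, $\Delta\{\hat U(t),U(t)\}\le d-\tr\{\Lambda(t)^{-1}\hat\Lambda(t)\}+o_p(1)$.
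\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{lem:conc}. By Lemma \ref{lem:false}, part (a) of that lemma applies to the final working sets. Fix a bin with working set $S$ and drop the index $k$ from the matrices. By Weyl's inequality, every discarded eigenvalue of $\hat\Sigma_{SS}$ is at most $1+h+\varepsilon_p$. Hence
\begin{equation}\label{eq:resid}
\|(I-WW^{\t})V_S\|^2\le h+2\varepsilon_p .
\end{equation}
Since $\hat\Sigma_{SS}\succeq(1-\varepsilon_p)I$, it follows that
\[
V_S^{\t}WD^{-1}W^{\t}V_S=V_S^{\t}\hat\Sigma_{SS}^{-1}V_S+o(1)=\psi'(V_S^{\t}V_S)+o(1).
\]

Let $B$ be the set of candidates at $r$ with $r\le b_j<r+1$. It is disjoint from $S$ for each bin in $\cK_r$, so
\[
n_k^{-1/2}Q^{\t}Y_{B}=D^{-1/2}W^{\t}\hat\Sigma_{SB}=D^{-1/2}W^{\t}V_SV_B^{\t}+E_k,\qquad\|E_k\|_F\le\sqrt d\,\varepsilon_p .
\]
The curves of the variables in $B$ are supported in $[r,r+2]$. Sum over $\cK_r$ and approximate the resulting Riemann sums by integrals. This gives, for $j\in B$,
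\[
\chi_{jr}^{1/2}\ge\{2\alpha\ell\,\cI(x_j;\hat\Lambda)\}^{1/2}-o(\ell^{1/2})-e_j,\qquad\sum_{j\in B}e_j^2\le CN\varepsilon_p^2=o(s\ell).
\]
Therefore all but $o(s)$ of the $j\in B$ with $a'\cI(x_j;\hat\Lambda)>1$ pass. The procedure has stopped, so fewer than $hs$ pass. There are thus only $o(s)$ such $j$.

A variable with $r\le b_j<r+1$ that is not a candidate lies in some $L_{r'}$ with $r-2\le r'\le r+3$. If $r'\ge0$ and $j\in J_{r'}$, then $|r'-r|\le1$, and so $j\in S_r\cap S_{r+1}$. Otherwise $j$ lies in $L_{r'}\setminus J_{r'}$ or in $L_{-1}\setminus J(0)$, and these sets have size $o_p(s)$. This proves (a).

If $|S|\ge d$, then $\hat U$ is supported on $S$ and its range contains that of $W$. By \eqref{eq:resid}, $V^{\t}\hat U\hat U^{\t}V=\hat\Lambda+o(1)$ throughout the bin. Since $UU^{\t}=V(V^{\t}V)^{-1}V^{\t}$ and $V^{\t}V=\Lambda+o_p(1)$, (b) follows. If $|S|<d$, then $\hat\Lambda=o(1)$ and (b) is trivial.
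\end{proof}

The last lemma is the probabilistic part of the statistical lower bound.

\begin{lemma}\label{lem:hidden}
Assume the conditions of Theorem \ref{thm:lower}. Fix $a'>\alpha$ and $w\ge1$. Let $t\in\cT$ and $\cC'\supset\cA_0$ be deterministic, possibly depending on $p$. Suppose that $\cH=\cX\setminus\cC'$ is contained in $\{|b-t|\le w\}$ and that
\begin{equation}\label{eq:stable}
a'\{\Psi(\cC'\cup\cB)-\Psi(\cC')\}\le\mu(\cB)+1/p\qquad\text{for all Borel }\cB\subset\cH .
\end{equation}
Then every estimator satisfies $E\Delta\{\tilde U,U(t)\}\ge d-\tr\{\Lambda^{-1}\Lambda_{\cC'}(t)\}-o(1)$.
\end{lemma}

\begin{proof}
Reveal the set $K$ of variables with episodes in $\cC'$, together with these episodes. This determines $V(0)$. Let $\theta$ be the remaining configuration, consisting of the set $J_\theta$ of variables with episodes in $\cH$ and their episodes. Under its conditional law $\pi$, each variable outside $K$ belongs to $J_\theta$ independently, with probability
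\[
\frac{s\mu(\cH)/p}{1-s\mu(\cC')/p}\le\pi_1:=4ws/p .
\]
With probability tending to one, $|J_\theta|\le Cs$. Let $P_\theta$ be the law of the data given the revealed information and $\theta$, and let $\cL(\theta)=dP_\theta/dP_\emptyset$. Write $\theta_B$ for the restriction of $\theta$ to $B\subset J_\theta$.

\emph{Step 1: the likelihood of a part of the truth.} We claim that, for the true $\theta$ and uniformly in $B\subset J_\theta$,
\begin{equation}\label{eq:lik}
\log\cL(\theta_B)\le(\alpha/a')\ell|B|+o_p(s\ell).
\end{equation}
The left side depends only on the columns in $K\cup B$, and only on the $O(N)$ visits in $[t-w,t+w+1]$. Its mean under $P_\theta$ is a Gaussian Kullback--Leibler divergence, equal to
\[
\frac12\sum_{i,l}\big\{\psi(V_{K\cup B}^{\t}V_{K\cup B})-\psi(V_K^{\t}V_K)\big\}(t_{il}).
\]
Since $\mu$ has no atoms, we can choose $\cB\subset\cH$ whose measure in each cell $\mathcal Q$ is the smaller of $\mu(\mathcal Q\cap\cH)$ and $s^{-1}\#\{j\in B:x_j\in\mathcal Q\}$. Then $\mu(\cB)\le|B|/s$. By \eqref{eq:count}, \eqref{eq:gram} and Assumption \ref{a:design}, the mean is at most
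\[
N\{\Psi(\cC'\cup\cB)-\Psi(\cC')+C\rho+o_p(1)\},
\]
uniformly in $B$. As $\rho$ is arbitrary, \eqref{eq:stable} bounds it by the right side of \eqref{eq:lik}.

The visits contribute independent terms to $\log\cL(\theta_B)$. Up to a constant, each is a quadratic form of rank at most $2d$ and norm at most $1$ in a Gaussian vector with bounded covariance. By Bernstein's inequality, a deviation of $\varepsilon s\ell$ has probability at most $\exp(-c_\varepsilon s\ell)$. There are at most $2^{Cs}$ sets $B$, and $\ell\to\infty$. This proves \eqref{eq:lik}.

\emph{Step 2: a posterior draw misses the truth.} Define
\[
\cZ=\int\cL(\theta')\,\pi(d\theta'),\qquad
\cZ_B=\int1\{J_{\theta'}\cap J_\theta=B\}\,\cL(\theta')\,\pi(d\theta').
\]
The marginal law of the data has density $\cZ$ with respect to $P_\emptyset$. Hence $\cZ\ge e^{-s}$ with probability at least $1-e^{-s}$.

Suppose that $J_{\theta'}\cap J_\theta=B$. Under $P_\theta$, the columns in $J_{\theta'}\setminus B$ are standard Gaussian and independent of the other columns. Integrating them out turns $\cL(\theta')$ into $\cL(\theta'_B)$. Moreover, $\cL(\theta'_B)/\cL(\theta_B)$ is a ratio of two densities of the columns in $K\cup B$, with the true density in the denominator. Therefore
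\[
E_\theta\{\cL(\theta')/\cL(\theta_B)\}=1,\qquad E_\theta\{\cZ_B/\cL(\theta_B)\}\le\pi_1^{|B|}.
\]
By Markov's inequality, with probability at least $1-e^{-s}$,
\[
\sum_{B\subset J_\theta}\frac{\cZ_B}{\cL(\theta_B)\pi_1^{|B|}}\le e^s2^{|J_\theta|}.
\]
Combine these bounds with \eqref{eq:lik} and $\log\pi_1=-\ell+O(1)$. For every $\varepsilon>0$ we obtain
\[
\cZ^{-1}\sum_{|B|\ge\varepsilon s}\cZ_B\le\exp\{-(1-\alpha/a')\varepsilon s\ell+o_p(s\ell)\}=o_p(1).
\]
So a draw $\theta'$ from the posterior has $|J_\theta\cap J_{\theta'}|=o_p(s)$. The moments of $|J_\theta|/s$ are bounded, and thus $E|J_\theta\cap J_{\theta'}|^2=o(s^2)$.

\emph{Step 3: the risk.} Let $V_\theta$ be the $p\times d$ loading matrix of $\theta$ at time $t$, so that $V(t)=V_K(t)+V_\theta$. Let $\Omega$ be the posterior mean of $V_\theta V_\theta^{\t}$. Given the data and the revealed information, $\theta$ and $\theta'$ are independent with the same law. Hence
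\[
E\|\Omega\|_F^2=E\|V_\theta^{\t}V_{\theta'}\|_F^2\le Cs^{-2}E|J_\theta\cap J_{\theta'}|^2\to0 .
\]
It follows that $E\|\tilde U^{\t}V_\theta\|_F^2=E\,\tr(\tilde U\tilde U^{\t}\Omega)\to0$. Then, at time $t$,
\begin{equation}\label{eq:last}
\|\tilde U^{\t}U\|_F=\|\tilde U^{\t}V(V^{\t}V)^{-1/2}\|_F\le\|V_K\Lambda^{-1/2}\|_F+o_p(1).
\end{equation}
The square of the right side is $\tr\{\Lambda^{-1}\Lambda_{\cC'}(t)\}+o_p(1)$. The loss is bounded, so the lemma follows.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $a<a'<\alpha$ and a cell diameter $\rho$. Let $\cD$ be the union of $\cA_0$ and of the cells throughout which $a'\cI(\cdot\,;\hat\Lambda)>1$. By Lemma \ref{lem:miss}(a) and Assumption \ref{a:base}, the working set at any time contains all but $o_p(s)$ of the active variables with episodes in $\cD$. The bound \eqref{eq:gram} holds simultaneously for all unions of cells. Thus
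\begin{equation}\label{eq:dom}
\Lambda_{\cD}(t)\preceq\hat\Lambda(t)+\{C\rho+o_p(1)\}I\qquad\text{uniformly in }t .
\end{equation}
If $x\notin\cD$, its cell contains some $x'$ with $\cI(x';\hat\Lambda)\le1/a'$. Lemma \ref{lem:basic}(a) and \eqref{eq:dom} give
\[
\cI(x;\Lambda_{\cD})\le1/a'+C\rho+o_p(1),
\]
uniformly in $x$. For small $\rho$, the set $\cD$ is therefore $a$-closed with probability tending to one. It then contains $\cC_a$, so \eqref{eq:dom} holds with $\cC_a$ in place of $\cD$. Lemma \ref{lem:miss}(b) completes the proof, since $\rho$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat an arbitrary sequence $t=t_p$. Fix $\alpha<a'<a$ and an integer $w\ge2$. Among the Borel sets containing $\cC_a\cup\{|b-t|>w\}$, choose $\cC'$ with $\Phi_{a'}(\cC')$ within $1/p$ of the supremum. Then \eqref{eq:stable} holds and Lemma \ref{lem:hidden} applies. It remains to show that $\cC'$ is close to $\cC_a$ near $t$.

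For $1\le i\le w$, let $\cB_i=(\cC'\setminus\cC_a)\cap\{|b-t|\le i\}$ and $z_i=\mu(\cB_i)$. The set $\cC'\setminus\cB_i$ competes in the maximization, so
\[
z_i-1/p\le a'\{\Psi(\cC')-\Psi(\cC'\setminus\cB_i)\}.
\]
Let $i<w$. At the times where $\Lambda_{\cB_i}$ is nonzero, only episodes with $|b-t|\le i+1$ are active. At these times $\Lambda_{\cC'\setminus\cB_i}=\Lambda_{\cC_a}+\Lambda_{\cB_{i+1}\setminus\cB_i}$. Also $0\le\psi(H+H')-\psi(H)\le\tr(H')$ for $H'\succeq0$. Together with \eqref{eq:calib}, this gives
\begin{align*}
\Psi(\cC')-\Psi(\cC'\setminus\cB_i)&\le\Psi(\cC_a\cup\cB_i)-\Psi(\cC_a)+M^2(z_{i+1}-z_i)\\
&\le z_i/a+M^2(z_{i+1}-z_i).
\end{align*}
Consequently
\[
z_i\le\gamma z_{i+1}+O(1/p),\qquad\gamma=\frac{a'M^2}{1-a'/a+a'M^2}<1 .
\]
Since $z_w\le2w$, we get $z_1\le2w\gamma^{w-1}+O(1/p)$. Finally, $\Lambda_{\cC'}(t)=\Lambda_{\cC_a}(t)+\Lambda_{\cB_1}(t)$. Lemma \ref{lem:hidden} therefore yields
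\[
E\Delta\{\tilde U,U(t)\}\ge R_a(t)-Cw\gamma^{w-1}-o(1),
\]
with $C$ independent of $w$. Let $p\to\infty$ and then $w\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Theorem \ref{thm:upper} holds along every sequence of admissible score laws. So for $a_1<\alpha<a_2$, uniformly in $t$,
\begin{equation}\label{eq:sandwich}
R_{a_2}(t)-o(1)\le R^*(t)\le\hat R(t)\le R_{a_1}(t)+o(1).
\end{equation}

(1) The monotone function $a\mapsto\mu(\cC_a)$ has at most countably many jumps, and $|R_a(t)-R_\alpha(t)|\le C|\mu(\cC_a)-\mu(\cC_\alpha)|$. The claim follows at each point of continuity.

(2) By Lyapunov's theorem, the range of the vector measure $G\mapsto(\bar\Lambda_G,\nu(G))$ is compact, so $\phi_a$ has a maximizer. The convex function $a\mapsto\max\phi_a$ is differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $\psi(\bar\Lambda_G)$, and hence of $\nu(G)$. Monotonicity of $\psi'$ gives
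\[
\phi_a(G\cup G')+\phi_a(G\cap G')\ge\phi_a(G)+\phi_a(G'),
\]
so the union of two maximizers is a maximizer. The maximizer is therefore unique up to null sets at these points.

Now suppose that $G_\alpha$ is unique. Fix $a$ and $w\ge2$, and write $\cC_a=\{b<\beta(g)\}$. Since $\min(t,T-t)\to\infty$, each of $[0,t-1]$ and $[t,T-1]$ contains an interval $[\tau,\tau+w]$ with $\nu\{\tau\le\beta\le\tau+w\}=o(1)$. For either interval, put $G=\{\beta>\tau\}$. Replace the part of $\cC_a$ with onsets in that interval by $G_\alpha\times[\tau,\tau+w]$. This changes $\Phi_a$ by
\[
w\{\phi_a(G_\alpha)-\phi_a(G)+o(1)\}+O(1),
\]
where the last term comes from the two ends of the interval and is bounded independently of $w$. By Lemma \ref{lem:slide}, the change is not positive. Hence
\[
\phi_\alpha(G)\ge\phi_\alpha(G_\alpha)-C(w^{-1}+|a-\alpha|)-o(1).
\]
By compactness and uniqueness, $\bar\Lambda_G$ is arbitrarily close to $\bar\Lambda_{G_\alpha}$ once $w$ and $p$ are large and $|a-\alpha|$ is small. The earlier interval gives $\Lambda_{\cC_a}(t)\preceq\bar\Lambda_G$, and the later one gives $\Lambda_{\cC_a}(t)\succeq\bar\Lambda_G$. The claim now follows from \eqref{eq:sandwich}.

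(3) Here $\phi_\alpha(G)=\alpha\psi(\lambda z)/2-z$ with $z=\nu(G)$. This is strictly convex in $z$, so it is maximized only at $z=0$ or $z=1$. Comparing the two values gives $\alpha_c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:base}]
A chi-square tail bound shows that $L_{-1}\subset J(0)$ with probability tending to one. By Bernstein's inequality, $L_{-1}$ contains every $j$ with $\|f_{x_j}(0)\|^2\ge\delta_p$, with probability tending to one, where $\delta_p=Cs(\log p/n_0)^{1/2}\to0$. The expected number of other members of $J(0)$ is $s\mu\{0<\|f_x(0)\|^2<\delta_p\}=o(s)$. The extra sample is a function of $V(0)$ and independent randomness, so Theorem \ref{thm:lower} covers estimators that use it. Under the last conditions, $NT\asymp sT\log p$, which is of larger order than $s^2\log p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
(1) Let $\cH=\cX\setminus\cC_a$. We may assume $\mu(\cH)>0$, since otherwise $R_a(t)=0$. We embed an instance of Assumption \ref{a:hard}, with $c_1=M$ and $c_2=\mu(\cH)$, in the dynamic model.

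Draw from the model the set $K$ of variables with episodes in $\cC_a$, their episodes and their data. Given these, the score at visit $(i,l)$ has law $N(\bar\bxi_{il},\Omega_{il})$, where $\Omega_{il}=\{I+(V_K^{\t}V_K)(t_{il})\}^{-1}$. Given the episodes alone, the $\bar\bxi_{il}$ are independent $N(0,I-\Omega_{il})$.

Mark each variable outside $K$ independently with probability $(s^3/p)/\{1-s\mu(\cC_a)/p\}$. Fill the unmarked columns outside $K$ with standard Gaussian noise. With probability tending to one, at most $2s^3$ variables are marked. Identify them with distinct coordinates of the static instance, and give each an independent episode $x_j$ drawn from the normalized restriction of $\mu$ to $\cH$.

Use $d$ new static samples for each visit, which requires $O(s\log s)$ samples in all. Their $j$th coordinates form a vector $X_{ilj}=\eta_j\zeta_{il}+N(0,I_d)$, where $\zeta_{il}\sim N(0,I_d)$ is common to all $j$. For a marked variable $j$, put $v=\Omega_{il}^{1/2}f_{x_j}(t_{il})/M$, so that $\|v\|\le1$, and set
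\[
y_{ilj}=s^{-1/2}f_{x_j}(t_{il})^{\t}\bar\bxi_{il}+v^{\t}X_{ilj}+(1-\|v\|^2)^{1/2}z_{ilj},
\]
with new standard Gaussian variables $z_{ilj}$.

The variables in $K$ and the marked variables with $\eta_j\ne0$ follow model \eqref{eq:model} exactly, with scores $\bar\bxi_{il}+\Omega_{il}^{1/2}\zeta_{il}$. The only discrepancy comes from the marked variables with $\eta_j=0$, which should be pure noise. We show that they cannot be detected, by a calculation familiar from sparse mixtures \citep{donohojin}.

Condition on the variables that follow the model, with their episodes and data. The other columns are independent with law $(1-\varrho)P_0+\varrho P_1$. Here $\varrho\le2s^3/p$, $P_0$ is standard Gaussian, and $P_1$ is a mixture over $x\in\cH$ of shifts of $P_0$. Fix $r_0\in(\alpha/a,1)$. Apply the law of large numbers to $\bar\bxi_{il}\bar\bxi_{il}^{\t}$ in each bin, and recall that $\cC_a$ is $a$-closed. With probability tending to one, the squared lengths of all the shifts satisfy
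\[
s^{-1}\sum_{i,l}\{f_x(t_{il})^{\t}\bar\bxi_{il}\}^2=2\alpha\ell\,\cI(x;\Lambda_{\cC_a})+o_p(\ell)\le2r_0\log p .
\]
Choose $\gamma\in(0,1]$ with $(1+\gamma)r_0<1$, and let $\cL=dP_1/dP_0$. Jensen's inequality gives $E_0\cL^{1+\gamma}\le p^{\gamma(1+\gamma)r_0}$. Also $(\sqrt{1+z}-1)^2\le|z|^{1+\gamma}$ for $z\ge-1$. The squared Hellinger distance between the joint law of these columns and pure noise is thus at most
\[
p\,\varrho^{1+\gamma}E_0|\cL-1|^{1+\gamma}\le8s^6p^{-\gamma\{1-(1+\gamma)r_0\}}.
\]
This tends to zero when $\kappa\ge\kappa_0(\alpha/a)$. The simulated loadings and data are then within $o(1)$ of the model in total variation.

Run the estimator $\tilde U$ on the simulated data. The set $J(0)\subset K$ is available for this purpose. Let $V_\theta=V(t)-V_K(t)$. For $e,e'\in\{1,\dots,d\}$, define $u_j=\tilde U_{je}\{f_{x_j}(t)\}_{e'}/M$ on the marked coordinates and $u_j=0$ elsewhere. Then $\|\mathbf u\|\le1$ and $\mathbf u^{\t}\eta=(\tilde U^{\t}V_\theta)_{ee'}$. The whole construction takes time polynomial in $s$. Assumption \ref{a:hard} gives $\|\tilde U^{\t}V_\theta\|_F=o_p(1)$ in the simulation, and hence in the model. The argument in \eqref{eq:last}, with $\Lambda(t)$ in place of $\Lambda$, proves (1).

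(2) Repeat the construction with $\cH=\cX$ and $K=\emptyset$, marking each variable with probability $s^3/p$. Now $\bar\bxi_{il}=0$ and $P_1=P_0$, so no further condition on $\kappa$ is needed. We obtain $\|\tilde U^{\t}V(t)\|_F=o_p(1)$, which proves (2).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Achlioptas and Coja-Oghlan(2008)]{achlioptas}
Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Barbier et~al.(2018)]{barbier18}
Barbier, J., Dia, M., Macris, N., Krzakala, F. and Zdeborov\'a, L. (2018). Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537.

\bibitem[Barbier and Macris(2019)]{barbier19}
Barbier, J. and Macris, N. (2019). 0--1 phase transitions in sparse spiked matrix estimation. arXiv:1911.05030.

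\bibitem[Barbier et~al.(2020)]{barbier20}
Barbier, J., Macris, N. and Rush, C. (2020). All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. arXiv:2006.07971.

\bibitem[Berrendero et~al.(2011)]{berrendero}
Berrendero, J.~R., Justel, A. and Svarc, M. (2011). Principal components for multivariate functional data. \emph{Computational Statistics \& Data Analysis}, 55.

\bibitem[Berthet and Rigollet(2013)]{berthet}
Berthet, Q. and Rigollet, P. (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.

\bibitem[Brennan and Bresler(2019)]{brennan}
Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{Conference on Learning Theory}.

\bibitem[Cai et~al.(2013)]{caimawu}
Cai, T.~T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Annals of Statistics}, 41.

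\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.

\bibitem[Ding et~al.(2019)]{ding}
Ding, Y., Kunisky, D., Wein, A.~S. and Bandeira, A.~S. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

\bibitem[Donoho et~al.(2013)]{donoho}
Donoho, D.~L., Javanmard, A. and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Transactions on Information Theory}, 59.

\bibitem[Donoho and Jin(2004)]{donohojin}
Donoho, D.~L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 32.

\bibitem[Hu and Yao(2021)]{huyao}
Hu, X. and Yao, F. (2021). Dynamic principal component analysis in high dimensions. arXiv:2104.03087.

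\bibitem[Johnstone and Lu(2009)]{johnstonelu}
Johnstone, I.~M. and Lu, A.~Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{Journal of the American Statistical Association}, 104.

\bibitem[Joseph and Barron(2014)]{joseph}
Joseph, A. and Barron, A.~R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Transactions on Information Theory}, 60.

\bibitem[Kudekar et~al.(2011)]{kudekar}
Kudekar, S., Richardson, T.~J. and Urbanke, R.~L. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Transactions on Information Theory}, 57.

\bibitem[Lee et~al.(2025)]{lee}
Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. \emph{Conference on Learning Theory}.

\bibitem[Ma(2013)]{ma}
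Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. \emph{Annals of Statistics}, 41.

\bibitem[Mossel et~al.(2023)]{mossel}
Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. \emph{Conference on Learning Theory}.

\bibitem[Narayanamurthy and Vaswani(2018)]{narayanamurthy}
Narayanamurthy, P. and Vaswani, N. (2018). Nearly optimal robust subspace tracking. \emph{International Conference on Machine Learning}.

\bibitem[Niles-Weed and Zadik(2020)]{nilesweed}
Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

\bibitem[Rush et~al.(2021)]{rush}
Rush, C., Hsieh, K. and Venkataramanan, R. (2021). Capacity-achieving spatially coupled sparse superposition codes with AMP decoding. \emph{IEEE Transactions on Information Theory}, 67.

\bibitem[Vaswani and Lu(2010)]{vaswani}
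Vaswani, N. and Lu, W. (2010). Modified-CS: modifying compressive sensing for problems with partially known support. \emph{IEEE Transactions on Signal Processing}, 58.

\bibitem[Vu and Lei(2013)]{vulei}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics}, 41.

\bibitem[Yedla et~al.(2014)]{yedla}
Yedla, A., Jian, Y.-Y., Nguyen, P.~S. and Pfister, H.~D. (2014). A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Transactions on Information Theory}, 60.

\end{thebibliography}
\end{document}
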